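# Width-independent strong data-processing inequalities for Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The percolation bound of Polyanskiy and Wu controls the contraction of divergence across a Bayesian network for worst-case inputs, and it degenerates as the network gets wider. We ask what happens when the reference input is the distribution that the network itself generates. For finite-alphabet networks we prove a chain rule in which the error at each vertex is weighted by the probability that site percolation connects that vertex to the sinks.

Consider a layered network with independent sources, arbitrary fan-in, fan-out at most $\Delta$ and contraction coefficients at most $\eta$, where $\kappa=\Delta\eta<1$. Across $t$ layers, the $\chi^2$-divergence from the network's own law contracts by a factor $O(\kappa^t)$, uniformly in width and depth. The same holds for KL divergence if the kernels have uniformly bounded likelihood ratios, and can fail otherwise. For such circuits with $\mathsf{BSC}(\delta)$ noise, where $\eta=(1-2\delta)^2$, we also obtain hypercontractivity between layers and Shearer's inequality with constant $(1-\eta)/(1-\sqrt\kappa)^2$. This constant, the rate $\kappa^t$ and the threshold $\kappa=1$ are optimal over networks of given fan-out. We give applications to positive-rate probabilistic cellular automata and to Markov random fields, under analogous subcriticality conditions.

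## 1 Introduction

A channel used $n$ times on independent inputs contracts divergence as well as it does when used once. This tensorization property goes back to Witsenhausen [Wit75] and to Ahlswede and Gács [AG76], and it makes strong data-processing inequalities (SDPIs) useful in high dimension. Here we look for its counterpart in Bayesian networks, where neither the channel nor its input is a product.

For a channel $K$ and an input distribution $Q$, write $K\circ Q$ for the output distribution and let

$$\eta_{\rm KL}(K,Q)=\sup_{P:\,0<D(P\|Q)<\infty}\frac{D(K\circ P\|K\circ Q)}{D(P\|Q)},\qquad \eta_{\rm KL}(K)=\sup_Q\eta_{\rm KL}(K,Q).$$

Define $\eta_{\chi^2}$ and $\eta_{\rm TV}$ similarly, and let $S(X;Y)$ be the maximal correlation of input and output. We use the following facts, surveyed in [PW17, Section 2]:

$$S^2(X;Y)=\eta_{\chi^2}(K,Q)\le\eta_{\rm KL}(K,Q),\qquad \eta_{\chi^2}(K)=\eta_{\rm KL}(K)\le\eta_{\rm TV}(K).\tag{1}$$

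Building on Evans and Schulman [ES99], Polyanskiy and Wu [PW17, Theorem 5] bounded the input-independent coefficient of a network as follows. Keep each vertex independently, with probability equal to the coefficient $\eta_{\rm KL}$ of its kernel. The end-to-end coefficient is then at most the probability that some kept path joins the source to the sinks. In a wide network this probability is typically close to one. That cannot be avoided, since the input may be a repetition code.

This suggests the question: *if the reference input is the distribution generated by the network itself, is contraction governed by the survival probability of the cluster of a single vertex?* For independent inputs, a positive answer follows from the recursion in [PW17] and Shearer's inequality [CGFS86]. An interior layer, however, has dependent coordinates and usually no explicit law.

We answer the question as follows. Suppose that the network is layered, has independent sources and fan-out at most $\Delta$, and that every kernel has $\eta_{\rm KL}\le\eta$, with $0<\kappa=\Delta\eta<1$. Consider the channel from any layer to the layer $t$ steps later, with the network's own input distribution.

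1. **$\chi^2$-divergence.** With no further assumption,
$$\eta_{\chi^2}\le\frac{1-\eta}{1-\kappa}\,\kappa^t.$$

2. **KL divergence.** If the likelihood ratios of every kernel are at most $e^L$, then
$$\eta_{\rm KL}\le\Big(1+\frac{1+L}{\log(1/\kappa)}\Big)\kappa^t.$$
For $\Delta\ge2$ the linear growth in $L$ is necessary.

3. **Noisy circuits.** If the kernels are Boolean gates followed by $\mathsf{BSC}(\delta)$, and $\eta=(1-2\delta)^2$, then the first bound also holds for $\eta_{\rm KL}$ and extends to a hypercontractive inequality. Moreover, even without layering, the joint law $Q$ of all vertices satisfies
$$\sum_vD(P_v\|Q_v)\le\frac{1-\eta}{(1-\sqrt\kappa)^2}\,D(P\|Q)\quad\text{for all }P,$$
and no smaller constant works for all such circuits.

The rate $\kappa^t$ is optimal, and for $\kappa\ge1$ no bound below one holds uniformly over these networks. The fan-in plays no role.

The closest earlier results either use coupling or require knowledge of the reference law. Marton [Mar96] obtained concentration for Markov chains by propagating local errors with Dobrushin's coefficients. Shriver [Shr19] extended this to trees, reaching the threshold $\Delta\eta_{\rm TV}^2<1$ on regular ones. For non-reversible dynamics, Caputo, Münch and Salez [CMS24] proved entropy contraction under curvature conditions that involve the time reversal. Marcovici and Taati [MT26] used SDPIs for positive-rate cellular automata with a stationary product measure. Our conditions involve only the forward kernels and the graph.

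**Organization.** Section 2 treats an SDPI for a single channel in which the test distribution need not obey the channel. Section 3 runs the Evans–Schulman recursion on such inequalities, giving the chain rule and Shearer's inequality. Section 4 deals with layered networks and cellular automata. Section 5 proves the counterpart for maximal correlation, and Section 6 turns to Markov random fields.

**Notation.** Alphabets are finite, logarithms are natural, $\bar\delta=1-\delta$ and $0\cdot\infty=0$. We write $Kf(x)=\sum_yK(y|x)f(y)$ and

$$D(P_{Y|X}\|K|P_X)=\sum_xP_X(x)\,D(P_{Y|X=x}\|K(\cdot|x)).$$

In an inequality $\|Kf\|_q\le\|f\|_p$, the two norms are taken under the reference input and output distributions, respectively.

## 2 SDPI with errors for a single channel

### 2.1 Admissible pairs

**Definition 1.** A pair $(\theta,c)\in[0,1]\times[1,\infty]$ is *admissible* for $K$ if, for every $Q_X$ and every $P_{XY}\ll Q_X\times K$,

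$$D(P_Y\|K\circ Q_X)\le\theta\,D(P_X\|Q_X)+c\,D(P_{Y|X}\|K|P_X).\tag{2}$$

The pair $(1,1)$ is always admissible, by the chain rule. The pair $(\theta,\infty)$ is admissible exactly when $\theta\ge\eta_{\rm KL}(K)$. Intermediate pairs correspond to hypercontractivity, by the following known duality [CC09, Nai14].

**Lemma 1.** *Fix $K$, $Q_X$ and any $\theta,c\in(0,\infty)$. Then (2) holds for all $P_{XY}$ if and only if $\|Kf\|_{c/\theta}\le\|f\|_c$ for all $f>0$.*

*Proof.* The Donsker–Varadhan formula gives

$$D(P_Y\|K\circ Q_X)=\sup_{f>0}\big\{c\,\mathbb E_P\log f(Y)-c\log\|f\|_c\big\}.$$

Maximizing first over $P_{Y|X}$ and then over $P_X$, we also have

$$\sup_{P_{XY}}\big\{c\,\mathbb E_P\log f(Y)-cD(P_{Y|X}\|K|P_X)-\theta D(P_X\|Q_X)\big\}=c\log\|Kf\|_{c/\theta}.$$

Exchanging the suprema over $f$ and $P_{XY}$ finishes the proof. ∎

### 2.2 Channels with bounded likelihood ratios

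Let $L(K)$ be the least $L\in[0,\infty]$ such that $K(y|x)\le e^LK(y|x')$ for all $x,x',y$. For $0<\delta<1/2$, call $K$ *$\delta$-noisy* if $L(K)\le\log(\bar\delta/\delta)$. Any Boolean gate followed by $\mathsf{BSC}(\delta)$ is $\delta$-noisy.

**Lemma 2.** *Let $0<\theta\le1\le c<\infty$.*

*(a) If $L(K)\le L<\infty$, $\lambda>0$ and $\theta\ge(1+\lambda)e^{\lambda L}\eta_{\rm KL}(K)$, then $(\theta,1+1/\lambda)$ is admissible.*

*(b) If $K$ is $\delta$-noisy and $\eta=(1-2\delta)^2$, then $(\theta,c)$ is admissible whenever*

$$\frac\eta\theta+\frac{1-\eta}c\le1.\tag{3}$$

*Proof.* Part (b) is proved in Appendix A. For (a), restrict the output alphabet to the common support of the rows of $K$. Put $Q_Y=K\circ Q_X$, $R=K\circ P_X$ and $u=R/Q_Y\le e^L$. By the Donsker–Varadhan formula and $\log z\le z-1$,

$$\begin{aligned}D(P_Y\|Q_Y)&=D(P_Y\|R)+\mathbb E_{P_Y}\log u\\&\le\Big(1+\frac1\lambda\Big)D(P_Y\|R)+\frac{\mathbb E_{Q_Y}u^{1+\lambda}-1}\lambda.\end{aligned}\tag{4}$$

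For $0<z\le e^L$ we have

$$\frac{z^{1+\lambda}-1-(1+\lambda)(z-1)}\lambda\le(1+\lambda)e^{\lambda L}(z\log z-z+1).$$

Indeed, both sides and their first derivatives vanish at $z=1$, and their second derivatives are ordered. Hence the last term of (4) is at most

$$(1+\lambda)e^{\lambda L}D(R\|Q_Y)\le\theta D(P_X\|Q_X).$$

Finally, $D(P_Y\|R)\le D(P_{Y|X}\|K|P_X)$ by data processing. ∎

## 3 A percolation chain rule for networks

A Bayesian network is a finite directed acyclic graph together with a law

$$Q(y)=\prod_vK_v(y_v|y_{\mathrm{pa}(v)}),$$

where $\mathrm{pa}(v)$ is the set of parents of $v$. We fix a topological order and put $\eta_v=\eta_{\rm KL}(K_v)$. A *source* is a vertex without parents. Its kernel is an arbitrary distribution, regarded as a channel with one input letter. Such a kernel has $\eta_v=L(K_v)=0$, and every pair is admissible for it.

For an arbitrary distribution $P\ll Q$, the usual chain rule reads

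$$D(P\|Q)=\sum_vD_v,\qquad D_v=D(P_{v|<v}\|K_v|P_{<v}).$$

Given numbers $\theta_v\in[0,1]$, keep each vertex $v$ independently with probability $\theta_v$. Call a directed path $(v_0,\dots,v_m)$, $m\ge0$, *open* if $v_1,\dots,v_m$ are kept. Let $\mathrm{perc}(v,V)$ be the probability that an open path starts at $v$ and ends in $V$.

**Theorem 3.** *Suppose that $(\theta_v,c_v)$ is admissible for $K_v$ for each $v$. Then for every set $V$ of vertices and every $P\ll Q$,*

$$D(P_V\|Q_V)\le\sum_vc_v\,\mathrm{perc}(v,V)\,D_v.\tag{5}$$

*Proof.* We follow the peeling argument of [ES99, PW17], keeping track of the error terms. Write $\phi(V)=D(P_V\|Q_V)$. The case $V=\emptyset$ is trivial, and we use induction on the last vertex $w$ of $V$. Put $A=V\setminus\{w\}$ and $A'=A\cup\mathrm{pa}(w)$.

Fix $y_A$ with $P_A(y_A)>0$. Since $A$ precedes $w$,

$$Q_{w|y_A}=K_w\circ Q_{\mathrm{pa}(w)|y_A}.$$

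Apply (2) with reference input $Q_{\mathrm{pa}(w)|y_A}$ and test distribution $P_{\mathrm{pa}(w),w|y_A}$. Averaging over $y_A\sim P_A$ gives

$$\phi(V)-\phi(A)\le\theta_w\big(\phi(A')-\phi(A)\big)+c_wD(P_{w|A'}\|K_w|P_{A'}).$$

The last divergence is at most $D_w$, because the difference equals $I_P(Y_w;Y_{<w}|Y_{A'})$. Therefore

$$\phi(V)\le(1-\theta_w)\phi(A)+\theta_w\phi(A')+c_wD_w.\tag{6}$$

For $v<w$, conditioning on whether $w$ is kept shows that

$$\mathrm{perc}(v,V)=(1-\theta_w)\,\mathrm{perc}(v,A)+\theta_w\,\mathrm{perc}(v,A').$$

Also $\mathrm{perc}(w,V)=1$, while $\mathrm{perc}(v,A)=\mathrm{perc}(v,A')=0$ for $v\ge w$. Substituting the induction hypothesis for $A$ and $A'$ into (6) gives (5). ∎

**Remark 1.** With $(1,1)$ at every vertex, (5) is the usual chain rule over the ancestors of $V$. Now take $(1,1)$ at one source and $(\eta_v,\infty)$ elsewhere, and let $P$ be obtained by changing the law of that source. Then (5) is the percolation bound of [PW17].

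Let $\mathrm{an}(A)$ consist of $A$ and its ancestors.

**Corollary 4.** *In the setting of Theorem 3, for any two sets $A,B$ of vertices,*

$$\eta_{\rm KL}(Q_{B|A},Q_A)\le\max_{v\in\mathrm{an}(A)}c_v\,\mathrm{perc}(v,B).$$

*Proof.* Choose a topological order in which $\mathrm{an}(A)$ comes first. Extend $P_A\ll Q_A$ to all vertices using $Q(\cdot|Y_A)$. Then $P/Q$ depends only on $Y_A$. Hence $D_v=0$ outside $\mathrm{an}(A)$, and $\sum_vD_v=D(P_A\|Q_A)$. Apply (5) with $V=B$. ∎

**Corollary 5** (Shearer's inequality)**.** *Suppose that every vertex has at most $\Delta$ children, and that one pair $(\theta,c)$ with $\Delta\theta<1$ is admissible for all kernels. Let $T$ be a random set of vertices with $\mathbb P[v\in T]\le\alpha$ for all $v$. Then for every $P\ll Q$,*

$$\mathbb E_T\,D(P_T\|Q_T)\le\frac{c\,\alpha}{1-\Delta\theta}\,D(P\|Q).$$

*Proof.* At most $\Delta^m$ paths of length $m$ start at $v$. Hence $\mathbb E_T\,\mathrm{perc}(v,T)\le\alpha\sum_{m\ge0}(\Delta\theta)^m$. Average (5) over $T$. ∎

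By Lemma 2(a), if $\eta_v\le\eta<1/\Delta$ and $L(K_v)\le L<\infty$ for all $v$, then such a pair exists with $c$ finite, depending only on $\Delta,\eta,L$.

**Evaluation for the BSC.** For $\delta$-noisy kernels this gives the best possible constant.

**Theorem 6.** *Let all kernels be $\delta$-noisy and the fan-out be at most $\Delta$. Put $\eta=(1-2\delta)^2$ and $\kappa=\Delta\eta$. If $\kappa<1$, then for $P$, $T$ and $\alpha$ as above,*

$$\mathbb E_T\,D(P_T\|Q_T)\le\Lambda\alpha\,D(P\|Q),\qquad\Lambda=\frac{1-\eta}{(1-\sqrt\kappa)^2}.$$

*In particular,*

$$\sum_vD(P_v\|Q_v)\le\Lambda\,D(P\|Q).\tag{7}$$

*No smaller constant makes (7) valid for all such networks. If $\kappa\ge1$, no finite constant does.*

*Proof.* The pair $\theta=\sqrt\kappa/\Delta$, $c=(1-\eta)/(1-\sqrt\kappa)$ satisfies (3), so Corollary 5 applies. For (7), let $T$ be a uniformly chosen singleton.

For the converse, broadcast a uniform $\pm1$ root down the $\Delta$-ary tree through independent copies of $\mathsf{BSC}(\delta)$. As in the Kesten–Stigum argument [KS66], let $M_k$ be $\Delta^{-k/2}$ times the sum of the variables at depth $k$. Then

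$$M_k=\sqrt\kappa\,M_{k-1}+\xi_k,\tag{8}$$

where the $\xi_k$ are martingale differences of variance $1-\eta$.

On the tree of depth $n$, put $g=n^{-1/2}\sum_{k=1}^nM_k$. Thus $g=\sum_va_vY_v$ with $\sum_va_v^2=1$. Let $P=(1+\epsilon g)Q$. Expanding to second order and using Cauchy–Schwarz,

$$\lim_{\epsilon\to0}\frac{\sum_vD(P_v\|Q_v)}{D(P\|Q)}=\frac{\sum_v(\mathbb E[gY_v])^2}{\mathbb Eg^2}\ge\mathbb Eg^2.$$

By (8),

$$\mathbb Eg^2\ge\frac{1-\eta}n\sum_{m=1}^n\Big(\sum_{i=0}^{m-1}\kappa^{i/2}\Big)^2.$$

As $n\to\infty$, this tends to $\Lambda$ if $\kappa<1$ and to infinity otherwise. ∎

**Remark 2.** Inequality (7) gives a Chernoff bound by the argument of [GLSS15]. Take $n$ events, determined by $n$ distinct vertices, with average probability $b$. Let $a\ge b$, and let $P$ be $Q$ conditioned on the occurrence of at least $an$ of them. Data processing and convexity of the binary divergence $d$ give

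$$Q[\text{at least }an\text{ of the events occur}]\le\exp\{-n\,d(a\|b)/\Lambda\}.$$

## 4 Contraction of divergence in layered networks

Suppose that the vertices are partitioned into layers $V_0,V_1,\dots$ and that every edge joins a layer to the next one. For $s\ge0$ and $t\ge1$, let $K_{s,t}=Q_{V_{s+t}|V_s}$. When every vertex is kept with probability $\theta$, define

$$\sigma_t(\theta)=\max_v\mathbb P[\text{an open path of length }t\text{ starts at }v].$$

**Theorem 7.** *Consider a layered network. In (b) and (c), assume that the fan-out is at most $\Delta$ and that $0<\kappa=\Delta\eta<1$.*

*(a) If $(\theta,c)$ is admissible for all kernels and $c<\infty$, then*

$$\eta_{\rm KL}(K_{s,t},Q_{V_s})\le c\,\sigma_t(\theta).$$

*Moreover, $\|K_{s,t}f\|_q\le\|f\|_c$ for every finite $q\ge1$ with $q\,\sigma_t(\theta)\le1$.*

*(b) If $\eta_v\le\eta$ and $L(K_v)\le L<\infty$ for all $v$, then*

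$$\eta_{\rm KL}(K_{s,t},Q_{V_s})\le\Big(1+\frac{1+L}{\log(1/\kappa)}\Big)\kappa^t.$$

*(c) If all kernels are $\delta$-noisy and $\eta=(1-2\delta)^2$, then for $1\le q<\infty$,*

$$\|K_{s,t}f\|_q\le\|f\|_p,\qquad p=\frac{1-\eta}{1-\kappa}\big(1+(q-1)\kappa^t\big),$$

*and*

$$\eta_{\rm KL}(K_{s,t},Q_{V_s})\le\frac{1-\eta}{1-\kappa}\,\kappa^t.$$

For $\Delta=1$, the exponents in (c) are those of the Bonami–Beckner inequality [Bon70, Bec75].

*Proof.* Put $A=V_s$ and $B=V_{s+t}$. Discard the layers after $B$ and order the vertices by layers. Suppose that admissible pairs have been chosen so that, for some $a,b\in(0,\infty)$,

$$c_v\,\mathrm{perc}(v,B)\le\begin{cases}a&\text{in layers }0,\dots,s,\\ b&\text{in layers }s+1,\dots,s+t.\end{cases}\tag{9}$$

Extend an arbitrary $P_{AB}\ll Q_{AB}$ to all vertices using $Q(\cdot|Y_A,Y_B)$. Under $Q$, the layers before $A$ are independent of $Y_B$ given $Y_A$. So the sum of $D_v$ over layers $0,\dots,s$ is $D(P_A\|Q_A)$, while the sum over all layers is $D(P_{AB}\|Q_{AB})$. Theorem 3 gives

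$$D(P_B\|Q_B)\le a\,D(P_A\|Q_A)+b\,D(P_{B|A}\|K_{s,t}|P_A).$$

Thus (9) implies $\eta_{\rm KL}(K_{s,t},Q_A)\le a$. By Lemma 1 it also implies $\|K_{s,t}f\|_{b/a}\le\|f\|_b$ for positive $f$, and hence for all $f$.

(a) The first claim follows from Corollary 4. For the second, (9) holds with $a=c/q$ and $b=c$.

(b) Put $\lambda=\log(1/\kappa)/(1+L)$. Then $(1+\lambda)e^{\lambda L}\eta\le e^{\lambda(1+L)}\eta=1/\Delta$. By Lemma 2(a), the pair $(1/\Delta,1+1/\lambda)$ is admissible. Use it in layers $0,\dots,s$, and use $(\eta,\infty)$ afterwards. Counting paths gives $\mathrm{perc}(v,B)\le\kappa^t$ for $v\in\mathrm{an}(A)$, and Corollary 4 applies.

(c) For $j\ge0$ put $u_j=1+(q-1)\kappa^{\max(t-j,0)}$. This sequence is nondecreasing, and

$$u_j-\kappa u_{j+1}=\begin{cases}1-\kappa,&j<t,\\(1-\kappa)q,&j\ge t.\end{cases}$$

In layer $s+t-j$ use

$$\theta_j=\frac{u_j}{\Delta u_{j+1}},\qquad c_j=\frac{(1-\eta)u_j}{u_j-\kappa u_{j+1}}.$$

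These satisfy (3) with equality. Since $\theta_j\le1$, we also have $c_j\ge1$, so the pair is admissible. For $v$ in that layer,

$$c_j\,\mathrm{perc}(v,B)\le c_j\prod_{i=0}^{j-1}(\Delta\theta_i)=\frac{(1-\eta)u_0}{u_j-\kappa u_{j+1}}.$$

Hence (9) holds with $a=p/q$ and $b=p$. This proves the norm inequality, and letting $q\to\infty$ gives the bound on $\eta_{\rm KL}$. ∎

We next pass to stationary laws. Consider a probabilistic cellular automaton $\Phi$ on $\mathbb Z^d$. At each step, every site $x$ is updated independently by applying one kernel $K$ to the values on $x+N$, where $N$ is finite. Define $\sigma_t(\theta)$ on the space-time graph. Let $p_c=\sup\{\theta:\sigma_t(\theta)\to0\}$ be the threshold for oriented site percolation on that graph.

**Corollary 8.** *Suppose that $K$ is strictly positive and $\eta_{\rm KL}(K)<\theta<p_c$. Then $\Phi$ has a unique stationary law $\mu$, and there is $c<\infty$ such that*

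$$D(\Phi^t\circ\nu\|\mu)\le c\,\sigma_t(\theta)\,D(\nu\|\mu),\qquad\|\Phi^tf\|_{L^{1/\sigma_t(\theta)}(\mu)}\le\|f\|_{L^c(\mu)}$$

*for all $t\ge1$, all laws $\nu$ and all local functions $f$.*

*Proof.* Reflection of space-time through the origin reverses all edges. So the probability that a given site at time $s$ is reached from time $0$ is at most $\sigma_{s-1}(\theta)$, which tends to zero. By Remark 1, the channel from the initial configuration to any fixed finite set of sites at time $s$ has $\eta_{\rm KL}\to0$. Applying this to two equiprobable inputs, Pinsker's inequality shows that the total variation between any two rows tends to zero uniformly. Hence the stationary law is unique and attracts every initial configuration.

Lemma 2(a) provides an admissible pair $(\theta,c)$ with $c<\infty$. Start from a fixed configuration, and let $B\subset\mathbb Z^d$ be finite. Apply Theorem 7(a) to the ancestors of $B$ at time $s+t$, and let $s\to\infty$. This gives the norm inequality for functions of the sites in $B$. Since the finite marginals of $\mu$ are positive, it also gives

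$$D((\Phi^t\circ\nu)_B\|\mu_B)\le c\,\sigma_t(\theta)\,D(\nu_A\|\mu_A),$$

where $A=B+N+\dots+N$, with $t$ copies of $N$. Take the supremum over $B$. ∎

Choosing $t$ with $c\,\sigma_t(\theta)<1$ and iterating gives exponential decay of divergence. Neither reversibility nor a Gibbs description of $\mu$ is needed.

**Evaluation for the BSC.** On the broadcast tree, (8) gives $\mathrm{Var}\,M_s=\kappa^s+(1-\eta)\sum_{i<s}\kappa^i$. The squared correlation of $M_s$ and $M_{s+t}$ is therefore

$$\kappa^t\,\frac{\mathrm{Var}\,M_s}{\mathrm{Var}\,M_{s+t}}\longrightarrow\min(\kappa,1)^t\qquad(s\to\infty).\tag{10}$$

By (1), the rate $\kappa^t$ in Theorem 7 is optimal, and for $\kappa\ge1$ there is no uniform bound below one. We do not claim that the prefactor in (c) is optimal.

The next result shows that the coefficients $\eta_v$ alone do not control KL contraction. It also shows that a prefactor of $\kappa^t$ must grow at least linearly in $L$. The proof is in Appendix B.

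**Proposition 9.** *Let $\Delta\ge2$, $0<\kappa=\Delta\eta<1$ and $\gamma>0$. There is $C<\infty$ with the following property. For every $t\ge1$, some binary-alphabet network on the $\Delta$-ary tree has $\eta_v\le\eta$ and $L(K_v)\le C\kappa^{-t}$ for all $v$, and yet $\eta_{\rm KL}(K_{s,t},Q_{V_s})\ge1-\gamma$ for some $s$.*

## 5 Maximal correlation in networks

For variance, likelihood ratios play no role, and the condition (3) suffices for every kernel. Work in $L^2(Q)$. Let $\Pi_A=\mathbb E[\,\cdot\,|Y_A]$, and let $h_v=\Pi_{\le v}h-\Pi_{<v}h$ be the martingale increments of a function $h$. Thus $\mathrm{Var}\,h=\sum_v\|h_v\|^2$.

**Theorem 10.** *In an arbitrary Bayesian network, let $0<\theta_v\le1\le c_v<\infty$ satisfy $\eta_v/\theta_v+(1-\eta_v)/c_v\le1$ for all $v$. Then for all $h$ and $V$,*

$$\mathrm{Var}(\Pi_Vh)\le\sum_vc_v\,\mathrm{perc}(v,V)\,\|h_v\|^2.\tag{11}$$

*Consequently, for any sets $A,B$ of vertices,*

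$$S(Y_A;Y_B)\le\max_vc_v\sqrt{\mathrm{perc}(v,A)\,\mathrm{perc}(v,B)}.\tag{12}$$

*Proof.* For (11), it suffices to prove (6) with $\phi(V)=\mathrm{Var}(\Pi_Vh)$ and with $\|h_w\|^2$ in place of $D_w$. Keep the notation $w,A,A'$ from that proof, and put

$$g=\Pi_Vh-\Pi_Ah,\qquad g'=\Pi_{<w}g=\Pi_{A'}g.$$

Then $\phi(V)-\phi(A)=\|g\|^2$, and we may assume $g\ne0$. Given $Y_A$, the variable $g$ is a centered function of the output of $K_w$. So (1) gives $\|g'\|^2=\lambda\|g\|^2$ for some $\lambda\le\eta_w$, and then $\|g-g'\|^2=(1-\lambda)\|g\|^2$. We have

$$\|g\|^2=\langle g,h\rangle=\langle g',\Pi_{A'}h-\Pi_Ah\rangle+\langle g-g',h_w\rangle.$$

Cauchy–Schwarz gives

$$\|g\|\le\sqrt\lambda\,\sqrt{\phi(A')-\phi(A)}+\sqrt{1-\lambda}\,\|h_w\|,$$

and a second application gives

$$\|g\|^2\le\Big(\frac\lambda{\theta_w}+\frac{1-\lambda}{c_w}\Big)\Big(\theta_w\big(\phi(A')-\phi(A)\big)+c_w\|h_w\|^2\Big).$$

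The first factor is nondecreasing in $\lambda$, hence at most one. This proves (11).

For (12), let $g$ be a centered function of $Y_B$. Fix $\epsilon>0$ and put

$$b_v=c_v\,\mathrm{perc}(v,B)+\epsilon,\qquad h=\sum_v\frac{g_v}{b_v},\qquad J=\sum_v\frac{\|g_v\|^2}{b_v}.$$

By (11), $J=\langle g,\Pi_Bh\rangle\le\|g\|\sqrt J$, so $J\le\|g\|^2$. The same holds for a centered function $f$ of $Y_A$, with weights $a_v=c_v\,\mathrm{perc}(v,A)+\epsilon$. Therefore

$$\langle f,g\rangle=\sum_v\langle f_v,g_v\rangle\le\max_v\sqrt{a_vb_v}\;\|f\|\,\|g\|.$$

Let $\epsilon\to0$. ∎

For instance, one may always take $c_v=2$ and $\theta_v=\min(1,2\eta_v)$, using continuity where $\eta_v=0$.

**Corollary 11.** *Suppose that the fan-out is at most $\Delta$, that $\eta_v\le\eta$ for all $v$, and that $0<\kappa=\Delta\eta<1$. Then*

$$\sum_v\mathrm{Var}(\mathbb E[h|Y_v])\le\frac{1-\eta}{(1-\sqrt\kappa)^2}\,\mathrm{Var}\,h.$$

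*If the network is layered, then also*

$$\eta_{\chi^2}(K_{s,t},Q_{V_s})\le\frac{1-\eta}{1-\kappa}\,\kappa^t.$$

*Proof.* The left side of (3) is nondecreasing in $\eta$, so the pairs used in Theorems 6 and 7(c) are allowed in Theorem 10. For the first claim, sum (11) over singletons and count paths as in Corollary 5. For the second, apply (11) with $V=V_{s+t}$ to a function $h$ of $Y_{V_s}$. Its increments vanish after layer $s$, so (9) gives $\mathrm{Var}(\Pi_Vh)\le(p/q)\,\mathrm{Var}\,h$. Let $q\to\infty$. ∎

The tree computations in Theorem 6 and (10) show that the first constant and the rate $\kappa^t$ are again optimal.

## 6 Approximate tensorization for Markov random fields

The recursion (6) can also be used without a topological order. Let $Q$ be a strictly positive Markov random field on a finite graph of maximum degree $\Delta\ge1$. Let $K_v$ be the conditional law of $Y_v$ given the values on its set of neighbors $N(v)$. Put

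$$\tilde D_v=D(P_{v|-v}\|K_v|P_{-v}),$$

where $-v$ denotes all the other vertices.

**Theorem 12.** *If $(\theta,c)$ is admissible for every $K_v$, with $c<\infty$ and $\Delta\theta<1$, then for every $P$,*

$$D(P\|Q)\le\frac c{1-\Delta\theta}\sum_v\tilde D_v.$$

*If all $K_v$ are $\delta$-noisy and $\Delta(1-2\delta)^2<1$, this holds with the constant $\Lambda$ of Theorem 6.*

*Proof.* Let $\phi(V)=D(P_V\|Q_V)$. For any $w\in V$, put $A=V\setminus\{w\}$ and $A'=A\cup N(w)$. By the Markov property, the derivation of (6) applies and gives

$$\phi(V)\le(1-\theta)\phi(A)+\theta\phi(A')+c\tilde D_w.$$

Since $\Delta\theta<1$, the linear system

$$m_w=c\tilde D_w+\theta\sum_{u\in N(w)}m_u$$

has a nonnegative solution. Put $\psi(V)=\phi(V)-\sum_{v\in V}m_v$. The last two displays imply

$$\psi(V)\le(1-\theta)\psi(A)+\theta\psi(A').$$

As $\theta<1$, deleting a vertex from a maximizer of $\psi$ leaves a maximizer. Hence $\max\psi=\psi(\emptyset)=0$, and $D(P\|Q)\le\sum_vm_v$. Summing the linear system gives $(1-\Delta\theta)\sum_vm_v\le c\sum_v\tilde D_v$. For the last claim, use the pair from Theorem 6. ∎

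**Remark 3.** Suppose that $Q$ is a product measure reweighted by $e^H$, and that changing one spin changes $H$ by at most $\beta$. Then $L(K_v)\le2\beta$, so Theorem 12 applies whenever

$$\sqrt\Delta\,\tanh\beta<1.$$

The interactions may have any order, and the constant does not depend on the alphabet or on the product measure. In this class every neighbor can have influence of order $\beta$. Dobrushin-type conditions, as in [CMT15, Mar19], can therefore require $\beta=O(1/\Delta)$. The degree-free bounds of Guo and Pan [GP26] concern pairwise interactions. A comparable square root appears in Barvinok's zero-free region [Bar24] when each site takes part in boundedly many interactions.

## Appendix A. Proof of Lemma 2(b)

Put $p=c$ and $q=c/\theta$, so that (3) reads $p-1\ge\eta(q-1)$. By Lemma 1, we must show that $\|Kf\|_q\le\|f\|_p$ for every input law and every $f>0$. The case $q=1$ is trivial. By monotonicity of norms we may assume $p-1=\eta(q-1)>0$.

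**Reduction to the BSC.** We use the binary-input reduction of [OP22] and a degradation argument from [KOV16]. Fix $f$. Among input laws with a given value of $\mathbb E[K(f^p)]$, the linear functional $\mathbb E[(Kf)^q]$ is maximized by a law with at most two atoms, say $x_0,x_1$. Since $K$ is $\delta$-noisy,

$$W(y|i)=\frac{\bar\delta K(y|x_i)-\delta K(y|x_{1-i})}{1-2\delta},\qquad i\in\{0,1\},$$

is a channel. On these two inputs, $K$ is $\mathsf{BSC}(\delta)$ followed by $W$. Jensen's inequality gives $\|Wf\|_p\le\|f\|_p$. So it suffices to treat $\mathsf{BSC}(\delta)$ with an arbitrary input law $Q_X$.

**The BSC.** We adapt Gross's semigroup argument [Gro75] to a moving reference measure. Write $\mathrm{Ent}_\mu(g)=\mu(g\log g)-\mu(g)\log\mu(g)$. For $\mu=(\pi,\bar\pi)$ on $\{0,1\}$, the two-point log-Sobolev inequality [DS96, Theorem A.2] states that

$$\mathrm{Ent}_\mu(g^2)\le\pi\bar\pi\,\frac{\log\pi-\log\bar\pi}{\pi-\bar\pi}\,\big(g(0)-g(1)\big)^2,$$

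with the coefficient extended by continuity. The logarithmic mean dominates the geometric mean, so

$$\mathrm{Ent}_\mu(g^2)\le\sqrt{\pi\bar\pi}\,\big(g(0)-g(1)\big)^2.\tag{13}$$

Let $\mathcal Lg(y)=\frac12(g(1-y)-g(y))$ and $T_\tau=e^{\tau\mathcal L}$. Then $T_{\tau_0}=\mathsf{BSC}(\delta)$ for $e^{-2\tau_0}=\eta$. For $0\le\tau\le\tau_0$ put

$$g=T_\tau f,\qquad\mu=T_{\tau_0-\tau}\circ Q_X,\qquad r=1+(p-1)e^{2\tau},\qquad F(\tau)=\frac1r\log\mu(g^r).$$

We need $F(\tau_0)\le F(0)$. Differentiation gives

$$r\,\mu(g^r)\,F'(\tau)=\frac{2(r-1)}r\,\mathrm{Ent}_\mu(g^r)-\mu\big(\mathcal L(g^r)-rg^{r-1}\mathcal Lg\big).$$

Let $g$ take the values $a\le b$, with $\mu$-probabilities $\pi$ and $\bar\pi$. By Taylor's formula and the arithmetic–geometric mean inequality,

$$\begin{aligned}\mu\big(\mathcal L(g^r)-rg^{r-1}\mathcal Lg\big)&=r(r-1)\iint_{a<x<y<b}\frac{\pi x^{r-2}+\bar\pi y^{r-2}}2\,dx\,dy\\&\ge r(r-1)\sqrt{\pi\bar\pi}\iint_{a<x<y<b}(xy)^{r/2-1}\,dx\,dy\\&=\frac{2(r-1)}r\sqrt{\pi\bar\pi}\,\big(b^{r/2}-a^{r/2}\big)^2.\end{aligned}$$

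Applying (13) to $g^{r/2}$ shows that $F'\le0$. ∎

## Appendix B. Proof of Proposition 9

Let $M$ be a large constant, and put

$$m=M\kappa^{-t},\qquad\ell=Mm,\qquad\epsilon=e^{-\ell}.$$

Choose $s$ with $m\le\Delta^s\le\Delta m$. On the $\Delta$-ary tree of depth $s+t$, give the root the law $\mathrm{Bern}(\epsilon)$. At every other vertex use the kernel

$$K(1|1)=\eta,\qquad K(1|0)=\epsilon.$$

For large $M$ we have $\eta_{\rm KL}(K)\le\eta_{\rm TV}(K)\le\eta$ and $L(K)\le\ell=M^2\kappa^{-t}$.

Let $P_{V_s}$ be the point mass on the all-ones configuration. Under $Q$, the whole tree down to depth $s$ equals one with probability at least $\epsilon\,\eta^{2\Delta^s}$. Therefore

$$D(P_{V_s}\|Q_{V_s})\le\ell\Big(1+\frac{2\Delta\log(1/\eta)}M\Big).\tag{14}$$

Put $P_{V_{s+t}}=K_{s,t}\circ P_{V_s}$, and let $E$ be the event that layer $s+t$ contains a one. Every one descends through ones either from the root or from a vertex that equals one while its parent equals zero. A union bound gives $Q(E)\le2\Delta^{s+t}\epsilon$.

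Under $P$, the all-ones paths below each vertex of $V_s$ form independent Galton–Watson processes with offspring law $\mathrm{Binom}(\Delta,\eta)$. The generation sizes $Z_j$ of one such process satisfy

$$\mathbb EZ_j=\kappa^j,\qquad\mathbb EZ_j^2\le\kappa^2\,\mathbb EZ_{j-1}^2+\kappa^j.$$

By induction, $\mathbb EZ_t^2\le\kappa^t/(1-\kappa)$. The second moment method gives $\mathbb P[Z_t>0]\ge(1-\kappa)\kappa^t$, and so $P(E)\ge1-e^{-(1-\kappa)M}$. By data processing,

$$D(P_{V_{s+t}}\|Q_{V_{s+t}})\ge\big(1-e^{-(1-\kappa)M}\big)\big(\ell-\log(2\Delta^{s+t})\big)-\log2.\tag{15}$$

Finally,

$$\frac{\log(2\Delta^{s+t})}\ell\le\frac{2\Delta}M+\frac{t\kappa^t\log\Delta}{M^2},$$

and $t\kappa^t$ is bounded in $t$. The ratio of the right sides of (15) and (14) therefore tends to one as $M\to\infty$, uniformly in $t$. Take $M$ large enough and $C=M^2$. ∎
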